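# ON THE INVERSE PROBLEM OF V. A. MARKOV WITH INTEGER RELATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any polynomial of degree $n$ can be made least deviating from a given function by one linear relation on its coefficients. We ask how many relations are needed in the worst case, on the circle $|z|=R$, if they must have bounded Gaussian integer coefficients and the polynomial need only be optimal within a factor $q>1$. For $R=1$ and fixed $q$ the number has exact order $\ln\ln n$. For fixed $R\ne1$ and fixed $q$ it has exact order $n/\ln n$, and for $q=1+1/n$ it is asymptotic to $2n|\ln R|/\ln n$. With a fixed number of such relations on the unit circle, the worst factor lies between $c\ln n/(\ln\ln n)^3$ and $C\ln n$.

**1.** Let $f$ be a continuous complex function on the circle $G=\{|z|=R\}$, and let $\|\cdot\|$ be the maximum norm on $G$. The problem of V. A. Markov ⁽¹⁾ is to find $\rho=\min\|F-f\|$ over the polynomials $F(z)=\sum_{j=0}^n a_jz^j$ subject to

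$$\sum_{j=0}^n a_j\alpha_j^{(t)}=\alpha_t,\qquad t=1,\dots,p.\tag{1}$$

In the inverse problem, $f$ and a polynomial $F^*$ of degree at most $n$ are given. One seeks relations (1), satisfied by $F^*$, for which $\|F^*-f\|=\rho$.

Koromyslichenko (⁽²⁾, Theorem 3) showed that such relations always exist. Indeed, it suffices to prescribe $F(z_0)$ at a point $z_0$ of maximum deviation. This relation has the coefficients $z_0^j$, whereas the classical relations (a prescribed coefficient, a prescribed value at $\pm1$) have coefficients $0,\pm1$. In this paper we determine how far the theorem of ⁽²⁾ extends to relations of the latter kind.

We say that (1) has **height** $H$, where $H$ is a positive integer, if the real and imaginary parts of all $\alpha_j^{(t)}$ are integers of modulus at most $H$. The right-hand sides are always determined by $F^*$. Dependent relations may be discarded.

Call a complex measure $\mu$ on $G$ **consistent** with (1) if the vector $\left(\int z^jd\mu\right)_{j=0}^n$ is a linear combination of the rows $\alpha^{(t)}$. For such a measure

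$$\Bigl|\int(F^*-f)\,d\mu\Bigr|\le\rho\,\|\mu\|.\tag{2}$$

For $f=0$, the theorems of Hahn–Banach and Carathéodory give a finitely supported consistent measure with

$$\|\mu\|\le1,\qquad \int F^*d\mu=\rho\tag{3}$$

(compare identity (15) of ⁽²⁾).

An exact solution with integer relations can require all $n+1$ of them. Take $f=0$ and $F^*=(z+z_0)^n$, with $z_0\in G$ transcendental. If $\rho=\|F^*\|$, the measure in (3) is concentrated at $z_0$. Then $(z_0^j)_{j=0}^n$ lies in the span of the rows, which forces rank $n+1$.

We therefore ask only that

$$\|F^*-f\|\le q\rho.\tag{4}$$

Let $P_n(R,H,q)$ be the least $p$ such that, for every $f$ and $F^*$, some system of at most $p$ relations of height $H$ gives (4).

I know of no earlier work on this quantity. Section 2 adapts the counting method and the triangular constructions of the coin-weighing problem ⁽³⁻⁵⁾; a related question on representing powers by subset sums is studied in ⁽⁶⁾. Sections 3 and 4 are finite quantitative relatives of Helson's theorem ⁽⁷⁾ on Fourier–Stieltjes sequences with finitely many values.

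The closest quantitative results are those of Green and Konyagin ⁽⁸⁾ and Sanders ⁽⁹⁾. By ⁽⁹⁾, the indicator of a subset of $\mathbb Z/N\mathbb Z$, with $N$ prime and density bounded away from 0 and 1, has Fourier $\ell^1$-norm at least $c(\ln N)^{1/2}(\ln\ln N)^{-3/2}$. From these papers we take the idea of following a smoothed sequence along a progression on which it varies slowly. Our sequences are constrained only on an interval and take $K$ arbitrary values. We obtain the exponent $1/2$ with linear dependence on $K$, and the exponent $1$ for fixed $K$.

Below, $C$ and $c$ denote positive constants, and $d\omega$ is normalized arc length on $G$.

**2. Theorem 1.** *Fix $R\ne1$, $H\ge1$ and $q>1$. As $n\to\infty$,*

$$\Bigl(\frac2q-o(1)\Bigr)\frac{n|\ln R|}{\ln n}\le P_n(R,H,q)\le\bigl(2+o(1)\bigr)\frac{n|\ln R|}{\ln n},$$

*and*

$$P_n(R,H,1+1/n)\sim\frac{2n|\ln R|}{\ln n}.$$

*Proof.* Since $P_n$ is nonincreasing in $q$ and $H$, it suffices to prove the lower bound for fixed $q$, and the upper bound for $H=1$, $q=1+1/n$.

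*Lower bound.* Take $f=0$ and $F^*=\sum_{j=0}^n(z/R)^j$, so that $\|F^*\|=n+1$. Suppose that (4) holds, and let $\gamma_j=\int z^jd\mu$ with $\mu$ from (3). Then

$$|\gamma_j|\le R^j,\qquad \sum_j|\gamma_j|R^{-j}\ge(n+1)/q.$$

Fix $0<\eta<1/q$. At least $(1/q-\eta)(n+1)$ indices satisfy $|\gamma_j|\ge\eta R^j$.

Fix also $k$ so large that $B=\eta e^{k|\ln R|}\ge8$. Some residue class modulo $k$ contains $s\ge(1/q-\eta)n/k$ of these indices. List them as $j_1,\dots,j_s$ in order of increasing $R^j$. Then $|\gamma_{j_{l+1}}|\ge B|\gamma_{j_l}|$.

Put $h=\lfloor B/4\rfloor$, and let the real and imaginary parts of $d_1,\dots,d_s$ range over $\{0,\dots,h-1\}$. The $h^{2s}$ sums $\sum d_l\gamma_{j_l}$ are distinct, because $\sqrt2h/(B-1)<1$. Each $\gamma_j$ is the value of one fixed linear form on the $j$-th column of (1). Hence the corresponding combinations of columns,

$$X=\sum_l d_l\bigl(\alpha^{(1)}_{j_l},\dots,\alpha^{(p)}_{j_l}\bigr)\in\mathbb Z^{2p},$$

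are distinct too.

Choose the $d_l$ independently and uniformly. Each real coordinate of $X$ has variance at most $2sh^2H^2$. So at least half of the vectors $X$ lie in a ball of radius $hH\sqrt{8ps}$. By comparison of volumes, this ball contains at most $(ChH\sqrt s)^{2p}$ integer points. Thus

$$2s\ln h-\ln2\le p\,(\ln n+O(1)),$$

and

$$\liminf_{n\to\infty}\frac{P_n\ln n}{n}\ge2\Bigl(\frac1q-\eta\Bigr)\frac{\ln h}{k}.$$

Let $k\to\infty$ and then $\eta\to0$.

*Upper bound.* Choose $k$ with $2^k\le n/\ln^2n<2^{k+1}$, and put

$$k_1=\lfloor k/2+k^{2/3}\rfloor,\qquad b=2^{k-k_1}.$$

List the subsets of $\{1,\dots,k\}$ with at most $k_1$ elements as $S_0,\dots,S_{M-1}$, in order of nondecreasing size. Then $M\sim2^k$ and $\ln b\sim\frac12\ln n$.

Let $D$ be the least integer with $b^{D(M-1)}\ge e^{n|\ln R|}$. It has order $\ln n$, and

$$p:=D2^k\sim2n|\ln R|/\ln n.$$

Regard a vector $e\in\mathbb R^p$ as $D$ functions $e_0,\dots,e_{D-1}$ on $\{-1,1\}^k$, and write $\chi_S(x)=\prod_{i\in S}x_i$. Put $w_l=b^{-l}\max(1,R^n)$. For $l=uD+v$ with $0\le u<M$ and $0\le v<D$, define

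$$\ell_l(e)=2^{-|S_u|}\sum_xe_v(x)\chi_{S_u}(x),\qquad \Lambda(e)=\sum_{l=0}^{DM-1}w_l\ell_l(e).$$

We claim that for large $n$, for $0\le j\le n$ and real $\xi$ with $|\xi|\le R^j$, some $e\in\{0,\pm1\}^p$ satisfies

$$|\Lambda(e)-\xi|\le n^{-3}R^j.\tag{5}$$

Choose $i\le D(M-1)$ with $w_i\le R^j\le bw_i$. Expansion in base $b$ gives integers $|d_l|\le b$ such that

$$\Bigl|\xi-\sum_{l=i}^{i+D-1}d_lw_l\Bigr|\le w_{i+D-1}.$$

The indices $l=uD+v$ in this sum have different $v$. For each of them put $e_v=\chi_{S_u}\beta$. Here $\beta$ takes the values $0,\pm1$, depends only on the coordinates outside $S_u$, and has sum $d_l$ over the $2^{k-|S_u|}\ge b$ values of those coordinates.

Then $\ell_l(e)=d_l$ for $i\le l<i+D$. A set listed before $S_u$ does not contain $S_u$, so $\ell_l(e)=0$ for $l<i$. Finally, $|\ell_l(e)|\le2^k$ for all $l$. Therefore

$$|\Lambda(e)-\xi|\le w_{i+D-1}+2^{k+1}w_{i+D}\le2^{k+2}b^{-D}R^j,$$

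which proves (5).

Now let $z_0$ be a point of maximum deviation of $F^*$ from $f$. Apply (5) to $\operatorname{Re}z_0^j$ and $\operatorname{Im}z_0^j$, obtaining vectors $e'$ and $e''$. Take $e'+\sqrt{-1}\,e''$ as the $j$-th column of (1). The span of the rows then contains a vector $\gamma$ with $|\gamma_j-z_0^j|\le2n^{-3}R^j$. The measure

$$\mu=\delta_{z_0}+\sum_{j=0}^n(\gamma_j-z_0^j)z^{-j}\,d\omega$$

is consistent, and $\|\mu-\delta_{z_0}\|=O(n^{-2})$. By (2), inequality (4) holds with $q=1+O(n^{-2})$. ∎

**Remark 1.** The lower bound holds on every compact set $G$ with $\max_G|z|=R\notin\{0,1\}$. Use $F^*=\sum(z/z_0)^j$, where $z_0\in G$ and $|z_0|=R$.

**3.** From now on $R=1$ and $n\ge16$. Put $m=\lfloor(n+1)/2\rfloor$ and

$$F_n(z)=(1-z^m)(1+z+\dots+z^{m-1}).$$

Evaluation at $e^{i\pi/m}$ gives $\|F_n\|\ge4m/\pi$.

**Theorem 2.** *The following hold on the unit circle, with an absolute constant $C$.*

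*a) For all $f$, $F^*$ and $p,H\ge1$, some system of at most $p$ relations of height $H$ gives (4) with*

$$q=1+C(2H+1)^{-p/2}\ln n.$$

*b) Let $f=0$ and $F^*=F_n$. For any system (1), with arbitrary complex coefficients, whose matrix has at most $K$ distinct columns,*

$$\rho\le CK\frac{\ln\ln n}{\sqrt{\ln n}}\,\|F_n\|.$$

A matrix of height $H$ with $p$ rows has at most $(2H+1)^{2p}$ distinct columns. Hence we obtain the following.

**Corollary 1.** *For fixed $H\ge1$ and $q>1$, as $n\to\infty$,*

$$\Bigl(\frac14-o(1)\Bigr)\frac{\ln\ln n}{\ln(2H+1)}\le P_n(1,H,q)\le\bigl(2+o(1)\bigr)\frac{\ln\ln n}{\ln(2H+1)}.$$

*Proof of a).* Put $N=((2H+1)^p-1)/2$. By expansion in base $2H+1$ with digits $-H,\dots,H$, any row of height $N$ is a linear combination of $p$ rows of height $H$. So it suffices to find one relation of height $N$.

Let $h(u)$ be obtained by rounding the real and imaginary parts of $Ne^{iu}$, and put $E(u)=h(u)-Ne^{iu}$. Then $|E|\le2^{-1/2}$, and $E$ has variation at most $CN$ over a period. Hence

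$$\|E(\cdot+\tau)-E\|_2^2\le CN|\tau|.$$

As in Zygmund's theorem on absolute convergence (⁽¹⁰⁾, Ch. VI), Parseval's identity gives $\sum_{2^l\le|k|<2^{l+1}}|\hat E_k|^2\le CN2^{-l}$. Consequently

$$\sum_{|k|\le n}|\hat E_k|\le C\sqrt N\ln n,\qquad\|E^>\|_2^2\le CN/n,$$

where $E^>$ is $E$ minus its $n$-th Fourier sum.

Let $z_0=e^{i\theta}$ be a point of maximum deviation. For real $u$, let $\rho_u$ be the least deviation under the single relation with coefficients $h(j\theta+u)$. These coefficients are the moments of

$$\mu_u=\sum_{|k|\le n}\hat h_ke^{iku}\delta_{z_0^k}+\sum_{j=0}^nE^>(j\theta+u)z^{-j}\,d\omega.$$

Average over $u\in[0,2\pi]$. The mean of $\|\mu_u\|$ is at most $N+C\sqrt N\ln n$. The mean of $e^{-iu}\mu_u$ is $\hat h_1\delta_{z_0}$, and $|\hat h_1|\ge N-2^{-1/2}$. So (2) gives

$$(N-2^{-1/2})\|F^*-f\|\le(N+C\sqrt N\ln n)\max_u\rho_u.\qquad∎$$

For b) we may assume that $n$ is large. Take $\mu=\sum_{s=1}^dc_s\delta_{z_s}$ from (3) and set

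$$g(x)=\operatorname{Re}\sum_sc_sz_s^x,\qquad x\in\mathbb Z.$$

Then $|g|\le1$. On $[0,n]$ the sequence $g$ takes values in a set $S\subset[-1,1]$ of at most $K$ numbers, and

$$\rho=\sum_{j=0}^{m-1}\bigl(g(j)-g(j+m)\bigr).\tag{6}$$

Regard $\mathbb C^d$ as a real Euclidean space, and put $v(y)=(|c_s|^{1/2}z_s^y)_s$. Then $|v(y)|\le1$ and

$$g(x+y+y')=\langle v(y),U_xv(y')\rangle,\tag{7}$$

where $U_x$ is the isometry that multiplies the $s$-th coordinate by $e^{i\arg c_s}z_s^x$ and then conjugates it. Put

$$L=\lfloor n^{1/4}\rfloor,\qquad\lambda=10^{-4}\frac{\ln n}{\ln\ln n},\qquad r=\lceil\log_2\lambda\rceil.$$

**Lemma 1.** *For large $n$ there are a random integer $Y\in[0,rL]$ and an integer $T\in[1,L]$ with the following properties. Let $W_k$ be the sum of $k\ge1$ independent copies of $Y$, and let $g_k(x)=\mathbb Eg(x+W_k)$. Then for all $\theta\in\mathbb C^d$ and $x\in\mathbb Z$,*

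$$\mathbb E\exp\langle\theta,v(W_k)-\mathbb Ev(W_k)\rangle\le\exp\frac{kr|\theta|^2}{2\lambda},\tag{8}$$

$$|g_k(x+T)-g_k(x)|\le C/\lambda.\tag{9}$$

*Proof.* Let $\theta_0$ maximize

$$\Gamma(\theta)=\ln\sum_{y=0}^{L-1}e^{\langle\theta,v(y)\rangle}-\frac{|\theta|^2}{2\lambda}.$$

Let $X\in\{0,\dots,L-1\}$ have probabilities proportional to $e^{\langle\theta_0,v(y)\rangle}$. Stationarity gives $\theta_0=\lambda\mathbb Ev(X)$. Hence $|\theta_0|\le\lambda$ and $\mathbb P(X=y)\le e^{2\lambda}/L$. The inequality $\Gamma(\theta_0+\theta)\le\Gamma(\theta_0)$ says that

$$\mathbb E\exp\langle\theta,v(X)-\mathbb Ev(X)\rangle\le e^{|\theta|^2/(2\lambda)}.$$

Let $Y$ be the sum of $r$ independent copies of $X$, and write $\psi(z)=\mathbb Ez^X$. The $i$-th martingale difference of $v(X_1+\dots+X_{kr})$ is $v(X_i)-\mathbb Ev(X_i)$, with its $s$-th coordinate multiplied by

$$z_s^{X_1+\dots+X_{i-1}}\psi(z_s)^{kr-i}.$$

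This multiplication is a contraction that depends only on $X_1,\dots,X_{i-1}$. Successive conditioning gives (8).

For (9) we use the argument of Chang's lemma ⁽¹¹⁾. Put $Q=16L$, and let $Z$ be the set of $Q$-th roots of unity $\zeta$ with $|\psi(\zeta)|\ge1/4$. Every $z\in G$ with $|\psi(z)|\ge1/2$ is within $\pi/Q$ of a point of $Z$.

Take a maximal subset $\zeta_1,\dots,\zeta_\kappa$ of $Z$ such that no nontrivial product $\prod\zeta_i^{\epsilon_i}$ with $\epsilon_i\in\{0,\pm1\}$ equals 1. Every point of $Z$ is then a product of this form.

Choose unimodular $\tau_i$ with $\tau_i\psi(\zeta_i)\ge1/4$, and put $V(y)=\sum_i\operatorname{Re}(\tau_i\zeta_i^y)$. For $|u|\le1$ we have $e^{u/4}\le\cosh\frac14+u\sinh\frac14$. Multiplying these inequalities and averaging over $y$ modulo $Q$ shows that the mean of $e^{V/4}$ is at most $\cosh^\kappa\frac14\le e^{\kappa/32}$. By Jensen's inequality,

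$$e^{\kappa/16}\le\mathbb Ee^{V(X)/4}\le16e^{2\lambda+\kappa/32},$$

so $\kappa\le65\lambda$.

Dirichlet's theorem gives $1\le T\le\lceil\lambda^2\rceil^\kappa\le n^{1/8}$ with $|\zeta_i^T-1|\le2\pi/\lambda^2$ for all $i$. Thus, if $|\psi(z)|\ge1/2$,

$$|z^T-1|\le2\pi\kappa/\lambda^2+\pi T/Q\le C/\lambda.$$

For all other $z\in G$ we have $|\psi(z)|^r\le1/\lambda$. Since $g_k(x)=\operatorname{Re}\sum c_sz_s^x\psi(z_s)^{kr}$, inequality (9) follows. ∎

**Lemma 2.** *Suppose that $krL\le\sqrt n$, and that $|g_k(x)-g_k(x')|\le\eta$ whenever $x\equiv x'\pmod T$ and $0\le x,x'\le n-2\sqrt n$. Then $\rho\le\eta m+C\sqrt n$.*

*Proof.* Replacing $g$ by $g_k$ changes the sum (6) by at most $4\sqrt n$. Replacing $j+m$ by $j+T\lfloor m/T\rfloor$ changes it by at most $2T$. The hypothesis now applies to all but $O(\sqrt n)$ terms. ∎

*Proof of b).* Put $w=\sqrt{r/\lambda}$. By (7) with $y'=0$ and (8), the variance of $g(x+Y)$ is at most $w^2$. So $g_1(x)$ is within $w$ of $S$ for $0\le x\le n-\sqrt n$.

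By (9), along a progression with difference $T$ the sequence $g_1$ moves in steps of at most $w$. It therefore stays in one component of the union of the intervals $[s-3w/2,\,s+3w/2]$, $s\in S$. Lemma 2 applies with $k=1$ and $\eta=3Kw$. It remains to note that $w\le C\ln\ln n/\sqrt{\ln n}$. ∎

**4.** For a fixed number of relations, and in particular for V. A. Markov's case $p=1$, part a) of Theorem 2 is nearly sharp.

**Theorem 3.** *Under the hypotheses of Theorem 2b), with a constant $C_K$ depending only on $K$,*

$$\rho\le C_K\frac{(\ln\ln n)^3}{\ln n}\,\|F_n\|.$$

**Corollary 2.** *Fix $p$ and $H$. On the unit circle, the least $q$ with $P_n(1,H,q)\le p$ lies between $c_{p,H}\ln n/(\ln\ln n)^3$ and $C\ln n$.*

For a finite matrix $\Phi$, let $\gamma(\Phi)$ be the least value of $\max|A_y|\cdot\max|B_{y'}|$ over the Hilbert space factorizations $\Phi(y,y')=\langle A_y,B_{y'}\rangle$. This is the usual factorization norm. It is submultiplicative under entrywise products and is not increased by taking real parts. It is unchanged when rows or columns are multiplied by unimodular numbers.

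We use the following form of Talagrand's comparison theorem ⁽¹²⁾, due to van Handel (⁽¹³⁾, Corollary 1.2). *There is an absolute constant $c_0$ with this property. If a centered random vector $u$ in a Euclidean space satisfies $\mathbb P(|\langle\theta,u\rangle|>s)\le2e^{-s^2/2}$ for all unit $\theta$ and all $s\ge0$, then it can be coupled with a standard Gaussian vector $\xi$ so that $u=c_0\mathbb E[\xi\mid u]$.*

**Lemma 3.** *Let $W,W'$ be independent random variables with finitely many values. Let $u=u(W)$ and $u'=u'(W')$ be centered vectors in a Euclidean space, with $\mathbb Ee^{\langle\theta,u\rangle}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$, and likewise for $u'$. If $\Phi$ is real and $|\Phi|\le1$, then*

$$\bigl|\mathbb E\,\Phi(W,W')\langle u,u'\rangle\bigr|\le C\sigma^2\ln(2+\gamma(\Phi)).$$

*Proof.* Apply the quoted theorem to $u/\sigma$, taking $W$ and $\xi$ conditionally independent given $u$. The functions $p_y(\xi)=\mathbb P(W=y\mid\xi)$ are nonnegative, have sum 1, and satisfy

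$$\mathbb E[\xi p_y(\xi)]=\mathbb P(W=y)\,u(y)/(c_0\sigma).$$

Define $p'_{y'}$ in the same way from $u'$. For standard Gaussian vectors $\xi,\xi'$ with cross-covariance $\tau I$, put

$$h(\tau)=\sum_{y,y'}\Phi(y,y')\,\mathbb E\bigl[p_y(\xi)p'_{y'}(\xi')\bigr].$$

Then $|h|\le1$ on $[-1,1]$.

Take an optimal factorization of $\Phi$, and expand $\sum p_yA_y$ and $\sum p'_{y'}B_{y'}$ in Hermite polynomials. By the Cauchy–Schwarz inequality, $h(\tau)=\sum h_k\tau^k$ with $\sum|h_k|\le\gamma(\Phi)$. The linear coefficient is

$$h_1=(c_0\sigma)^{-2}\,\mathbb E\,\Phi(W,W')\langle u,u'\rangle.$$

The partial sum of degree $k=\lceil\log_2(2+\gamma(\Phi))\rceil$ is bounded by 2 on $[-\frac12,\frac12]$. Bernstein's inequality gives $|h_1|\le4k$. ∎

The last step, extracting the linear term at logarithmic cost, is the device of Pisier ⁽¹⁴⁾ and Méla ⁽¹⁵⁾.

*Proof of Theorem 3.* Keep the notation of Section 3. Assume that $K\ge2$ and that $n$ is large enough for $2KrL\le\sqrt n$. Constants may now depend on $K$. Put

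$$\varepsilon=(\ln\lambda)^2/\lambda\le C(\ln\ln n)^3/\ln n.$$

Until Step 4, $x$ ranges over $[0,n-\sqrt n]$.

*Step 1: mixed differences are small.* Let $W,W'$ be independent sums of $k\ge1$ and $l\ge1$ copies of $Y$, with $k+l\le2K$. Put

$$\Delta=g(x+W+W')-g_l(x+W)-g_k(x+W')+g_{k+l}(x).$$

We show that

$$\mathbb E|\Delta|\le C\varepsilon.\tag{10}$$

By (7),

$$\Delta=\bigl\langle v(W)-\mathbb Ev(W),\,U_x\bigl(v(W')-\mathbb Ev(W')\bigr)\bigr\rangle.$$

As a matrix indexed by the values of $W$ and $W'$, it has $\gamma(\Delta)\le4$.

The matrix $\Phi_0=(g(x+y+y'))$ has entries in $S$, and $\gamma(\Phi_0)\le1$. Interpolate $e^{i\tau s}$, $\tau\ge0$, at the points $s\in S$ by Newton's formula. The divided difference of order $j$ is at most $\tau^j/j!$ in modulus, and $\gamma(\Phi_0-s)\le2$. Hence, with functions applied entrywise,

$$\gamma(e^{i\tau\Delta})=\gamma(e^{i\tau\Phi_0})\le\sum_{j<K}\frac{(2\tau)^j}{j!}.$$

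Consider

$$\Phi=\frac2\pi\arctan(\lambda\Delta)=\frac2\pi\,\Delta\int_0^\infty e^{-\tau/\lambda}\int_0^1\cos(s\tau\Delta)\,ds\,d\tau.$$

It satisfies $|\Phi|\le1$, $\gamma(\Phi)\le4(2\lambda)^K$ and $\Phi\Delta\ge|\Delta|-1/\lambda$. By (8), Lemma 3 applies with $\sigma^2=2Kr/\lambda$. This gives (10).

*Step 2: approximate additivity.* Let $k\in\{K,2K\}$, $W_k=Y_1+\dots+Y_k$, and $\varphi(y)=g_{k-1}(x+y)-g_k(x)$. Then

$$g(x+W_k)=g_k(x)+\sum_{i=1}^k\varphi(Y_i)+\mathcal E,\qquad\mathbb E|\mathcal E|\le C\varepsilon.\tag{11}$$

To see this, form $\Delta$ with $W=Y_i$ and $W'=W_k-Y_i$. Its conditional expectation given $Y_1,\dots,Y_i$ equals the $i$-th martingale difference of $g(x+W_k)$ minus $\varphi(Y_i)$. Summing over $i$ and using (10) gives (11).

From (9) and (11), when $x$ and $x+T$ are both in range,

$$\mathbb E|g(x+T+W_k)-g(x+W_k)|\le C\varepsilon.\tag{12}$$

*Step 3: concentration.* Let $\varphi_0$ be a median of $\varphi(Y)$. Suppose that $\delta>0$ and

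$$\mathbb P(\varphi(Y)\ge\varphi_0+\delta)\ge1/(40k).$$

Take independent $Y_i^-$ with the law of $Y$ conditioned on $\varphi\le\varphi_0$, and $Y_i^+$ with the law of $Y$ conditioned on $\varphi\ge\varphi_0+\delta$. Consider the $k+1$ tuples

$$(Y_1^+,\dots,Y_l^+,Y_{l+1}^-,\dots,Y_k^-),\qquad l=0,\dots,k.$$

Each has density at most $(40k)^k$ with respect to the law of $(Y_1,\dots,Y_k)$. So the error in (11) has mean modulus at most $C\varepsilon$ on each tuple.

The sum $\sum\varphi$ increases by at least $\delta$ from each tuple to the next. But $k+1>K$, so $g$ takes the same value on two of the tuples. The moduli of the errors therefore add up to at least $\delta$, whence $\delta\le C\varepsilon$. The lower tail is treated in the same way.

Thus, with probability at least $0.95$, all $\varphi(Y_i)$ are within $C\varepsilon$ of $\varphi_0$. By (11) and Markov's inequality, there are numbers $s_k(x)\in S$ such that

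$$\mathbb P\bigl(|g(x+W_k)-s_k(x)|>C\varepsilon\bigr)\le0.1.\tag{13}$$

Inequalities (12) and (13) give $|s_k(x+T)-s_k(x)|\le C\varepsilon$. Since $S$ has at most $K$ points, it follows that

$$|s_k(x)-s_k(x')|\le C\varepsilon\quad\text{whenever }x\equiv x'\pmod T.\tag{14}$$

*Step 4: passage to means.* Let $0\le x\le n-2\sqrt n$, and let $W,W',V,V'$ be independent copies of $W_K$. Four applications of (10) give

$$\mathbb E\bigl|g(x+W+W')-g(x+W+V')-g(x+V+W')+g(x+V+V')\bigr|\le C\varepsilon.$$

Fix $W$ and $W'$. By (13), with probability at least $0.7$ over $V,V'$, the last three values of $g$ are within $C\varepsilon$ of $s_K(x+W)$, $s_K(x+W')$ and $s_{2K}(x)$, respectively. Hence

$$\mathbb E\bigl|g(x+W+W')-s_K(x+W)-s_K(x+W')+s_{2K}(x)\bigr|\le C\varepsilon,$$

and so

$$g_{2K}(x)=2\,\mathbb Es_K(x+W)-s_{2K}(x)+O(\varepsilon).$$

By (14), Lemma 2 applies with $k=2K$ and $\eta=C\varepsilon$. ∎

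**Remark 2.** The leading constant for fixed $q$ is not determined in Theorem 1 or Corollary 1. It also remains open whether the factor $(\ln\ln n)^3$ can be removed from Theorem 3.
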